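\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\newcommand{\beh}{\mathit{beh}}
\newcommand{\prof}{\mathit{prof}}
\newcommand{\tstop}{\mathsf{stop}}
\newcommand{\tloop}{\mathsf{loop}}
\newcommand{\tmix}{\mathsf{mix}}
\newcommand{\tidle}{\mathsf{idle}}
\newcommand{\tfree}{\mathsf{free}}
\newcommand{\ev}[1]{\mathit{#1}}

\title{Lossless Event-B refinement of finite machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Event-B development maps the traces of its last machine to traces of its first, by deleting new events and renaming split ones. We call the development \emph{lossless} if this map is a bijection on maximal traces, finite and infinite. When do two finite-state machines have a common finite-state lossless refinement? We answer this with a complete invariant, the \emph{profile}, which is computable in polynomial time from the transition graph of a deterministic machine. Besides the topology of the set of maximal traces, the profile records the proportions in which certain loops can be left in different ways. Two elementary transformations and their reverses connect all machines with the same profile. For machines without finite maximal traces, the profile also classifies the sets of infinite traces up to rational homeomorphism, and the trace trees up to quasi-isometry.
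\end{abstract}

\section{Introduction}

A refinement step in Event-B \cite{Abrial} may split events and may add new ones. Schneider, Treharne and Wehrheim \cite{STW11,STW14} showed what a chain of such steps means in CSP. Once the new events are hidden and the split events renamed, every trace of the final machine is a trace of the initial one, and no divergence arises. Later work has studied temporal properties along such chains \cite{STWW}, and a failures-divergences refinement for Event-B \cite{SLM}.

The map from concrete to abstract behaviours need not be onto, since a development may discard behaviour. It need not be one-to-one either, since a development may add choices. When it is both, the development has only changed the names and the granularity \cite{Boiten} of the events. We call such a development lossless. For example, the machine
\[ K \;=\; a \to K \;\;\Box\;\; t \to (b \to K \;\Box\; c \to K) \]
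is a lossless refinement of the machine that always offers $a$, $b$ and $c$, with $t$ as a new event. It is also a lossless refinement of the machine that always offers $0$ and $1$, if $a,b$ refine $0$ and $t,c$ refine $1$. Those two machines are thus complete descriptions of one system. We ask which pairs of finite machines are related in this way or, equivalently, what it is about a machine that no change of granularity can alter.

Automata theory supplies two parts of an answer. Related machines must have homeomorphic spaces of behaviours, and Head \cite{Head}, using Pierce's invariants \cite{Pierce}, showed how to decide homeomorphism for the infinite traces of finite automata. If the spaces have no isolated points, a finite transducer always translates one into the other \cite{GNS}. We settle the general case, in which topology turns out to be insufficient. Suppose that a waiting loop has one exit into deadlock and $k$ exits into an endless idle loop. The number $k$ has no effect on the topology, but every lossless development between finite machines preserves it. It is no longer preserved if the exit into deadlock is removed, or if there are two ways of waiting. Our main theorem identifies all the ratios of this kind and shows that there are no further obstructions.

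\medskip
\noindent Section 2 recalls what we need from CSP and Event-B. Section 3 introduces lossless refinement and Section 4 defines profiles. Section 5 proves that profiles are preserved and that they determine a normal form, which leads to the main result, Theorem~\ref{thm:main}. Section 6 compares it with earlier work.

\section{Background}

\subsection{CSP}

A machine $M$ has a set of states, a nonempty set of initial states and a finite alphabet $\alpha M$. Each event is a relation on states, whose domain is its guard. The machine is \emph{finite} if it has finitely many states. It is \emph{deterministic} if it has one initial state and its events are partial functions. Its traces and infinite traces are the event sequences of its finite and infinite executions. As in \cite{STW11}, refusals are not observed.

We write $\#p$ for the length of $p$, and $u|_n$ for the prefix of $u$ of length $n$ (all of $u$, if $u$ is shorter). The process $\ev{RUN}_N$ always offers every event of $N$. The \emph{trace tree} of $M$ has the finite traces as vertices, each joined to its extensions by one event.

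A \emph{behaviour} is an infinite trace, or a finite trace with no proper extension. The set of behaviours is $\beh(M)$, and the \emph{cylinder} $[p]$ is the set of behaviours extending the trace $p$. If $M$ is finite then, by K\"onig's lemma, an infinite sequence all of whose finite prefixes are traces is an infinite trace. Hence $\beh(M)$ is a compact Hausdorff space, with the cylinders as a basis of nonempty clopen sets.

\subsection{Event-B}

A refinement step $M \preccurlyeq K$ comes with a partial surjection $f$ from $\alpha K$ to $\alpha M$. Events outside its domain are \emph{new}, and an event with several preimages is \emph{split}. A linking invariant must relate each initial state of $K$ to one of $M$. Each transition of an event $a$ from a linked state must be matched, preserving the link, by $f(a)$, or by $\ev{skip}$ if $a$ is new. New events are either \emph{convergent}, and decrease a natural-number variant, or \emph{anticipated}, and do not increase it. Refinements of anticipated events again have one of these two statuses, and the remaining events have none.

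A \emph{development} from $M$ to $K$ is a chain of steps in which $M$ has no convergent or anticipated events and $K$ has no anticipated events. Let $f$ be the composite of its event maps and $\ev{NEW}$ the set on which $f$ is undefined. We apply $f$ to sequences event by event, deleting the members of $\ev{NEW}$.

\begin{theorem}[{\cite[Theorem 5.7]{STW11}}]
Every development satisfies the traces, divergences and infinite traces refinement $M \sqsubseteq_{TDI} f(K \setminus \ev{NEW})$. In particular, $f$ maps traces of $K$ to traces of $M$, and infinite traces of $K$ to infinite traces of $M$.
\end{theorem}

\section{Lossless refinement}

\subsection{Common refinements}

\begin{definition}
A \emph{lossless map} $f : K \to M$ is a partial function from $\alpha K$ to $\alpha M$ that induces a bijection $\beh(K) \to \beh(M)$ taking infinite behaviours to infinite ones. A development is \emph{lossless} if its event map is. For finite machines, $M \approx M'$ means that some finite machine has lossless maps to both.
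\end{definition}

\noindent Lossless maps compose. It is convenient to work with machines whose transitions all have different names. A \emph{graph} is a finite directed multigraph with a root, such that every state is reachable from the root and the root is not a sink. We regard it as a machine whose events are its edges.

For a finite machine $M$, the graph $G(M)$ is obtained by the subset construction, keeping the reachable nonempty sets of states, and adding a new root with a single edge for initialisation. Sending each of the other edges to its event is a lossless map $G(M) \to M$. So the machine witnessing $M \approx M'$ can be taken to be a graph. We call an edge \emph{silent} for a lossless map if the map is undefined on it. The silent edges contain no cycle, since infinite behaviours have infinite images.

The relation $\approx$ is defined on traces alone, but it always yields Event-B steps.

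\begin{lemma}\label{lem:step}
If $M \approx M'$, then some finite machine refines each of $M$ and $M'$ losslessly in one step, without splitting and without anticipated events.
\end{lemma}

\noindent The two steps have the same concrete states and transitions. Each has its own linking invariant, statuses and variant.

\medskip
\begin{pf}
Let the graph $K$ have lossless maps $f,f'$ to $M,M'$, whose alphabets we rename apart. Subdivide each edge on which both maps are defined, so that one half carries the value of $f$ and the other that of $f'$. Label each edge with its image, or with an extra event if it has none. This gives a machine $K_1$.

If the label sequence of $u \in \beh(K)$ is a prefix of that of $v \in \beh(K)$, then $f(u)$ is a prefix of $f(v)$. Both are behaviours, so $f(u)=f(v)$ and $u=v$. Labelling is therefore a bijection $\beh(K) \to \beh(K_1)$. Let $K_2$ be the parallel composition of $K_1$, $M$ and $M'$, synchronised on shared events. It is finite and has the same traces as $K_1$, and hence the same behaviours.

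Link each state of $K_2$ to its $M$-component, and let each event of $M$ be refined by itself. The other events leave this component unchanged. They are convergent, the variant being the length of a longest $f$-silent path from the current state of $K$. This step is lossless, and the step for $M'$ is symmetric.
\end{pf}

\begin{lemma}\label{lem:equiv}
The relation $\approx$ is an equivalence.
\end{lemma}
\begin{pf}
Only transitivity needs an argument. Given graphs $K,K'$ with lossless maps $f,f'$ to the same machine, it suffices to construct a graph with lossless maps to $K$ and $K'$.

Take states $(x,x',i)$ with $x$ in $K$, $x'$ in $K'$ and a phase $i \in \{1,2\}$. Start at the two roots in phase 1. In phase 1, follow a silent edge of $K$ or pass to phase 2. In phase 2, follow a silent edge of $K'$, or follow a pair of edges with the same image and return to phase 1. Call a path from the start \emph{complete} if it is infinite, or ends in phase 2 at a pair of sinks.

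There are no silent cycles, so an infinite path uses infinitely many pairs of edges. The two projections thus give a bijection between complete paths and pairs $(u,u')$ of behaviours with $f(u)=f'(u')$. Keep only the states that lie on complete paths. The behaviours of the resulting graph are exactly the complete paths, and both projections are lossless.
\end{pf}

\subsection{Look-ahead}

A lossless refinement may commit to a choice earlier than the abstract machine does. In a finite machine it can do so only boundedly far in advance.

\begin{lemma}\label{lem:look}
A lossless map $f : K \to M$ between finite machines is a homeomorphism on behaviours. There is a constant $c$ such that for every trace $p$ of $K$ and every $u \in [p]$,
\[ [\,f(u)|_{\#f(p)+c}\,] \;\subseteq\; f([p]) \;\subseteq\; [f(p)]. \]
\end{lemma}
\begin{pf}
The second inclusion is immediate. It shows that $f$ is continuous, hence a homeomorphism by compactness. So $f([p])$ is clopen, and therefore a finite union of cylinders. This gives a suitable $c$ for each $p$. The least such $c$ depends only on the continuation sets $\{w \mid pw \in \beh(K)\}$ and $\{w \mid f(p)w \in \beh(M)\}$, and finite machines have only finitely many of these.
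\end{pf}

\noindent Call a homeomorphism $h$ between behaviour spaces \emph{tight} if it matches finite behaviours exactly with finite behaviours, and there is a constant $c$ such that for every infinite behaviour $u$ and every $n$, some $j$ satisfies
\begin{equation}\label{eq:tight}
[\,h(u)|_{j+c}\,] \;\subseteq\; h([\,u|_n\,]) \;\subseteq\; [\,h(u)|_j\,].
\end{equation}
Thus lossless maps between finite machines are tight.

Look-ahead connects $\approx$ with two established notions. A \emph{rational homeomorphism} \cite{GNS} is one computed by a deterministic finite transducer that writes a finite, possibly empty, word for each letter it reads. A \emph{quasi-isometry} is a map that preserves distances up to fixed multiplicative and additive constants, and whose image comes within a fixed distance of every point.

\begin{lemma}\label{lem:other}
Let $M$ and $M'$ be finite machines without finite behaviours.
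\begin{enumerate}
\item $M \approx M'$ if and only if there is a rational homeomorphism $\beh(M) \to \beh(M')$.
\item If $M \approx M'$, their trace trees are quasi-isometric.
\item If their trace trees are quasi-isometric, there is a tight homeomorphism $\beh(M) \to \beh(M')$.
\end{enumerate}
\end{lemma}
\begin{pf}
1. Given a transducer, run it alongside $G(M)$ and follow each input edge by a path spelling the output. The input and output labels are lossless maps from this graph to $M$ and $M'$. Conversely, let $f,f'$ be lossless maps from a graph $K$. By Lemma~\ref{lem:look}, the event after $p$ in a behaviour $u \in [p]$ is determined by the $c+1$ events after $f(p)$ in $f(u)$. The rule that determines it depends only on the two continuation sets. A finite transducer with a bounded buffer therefore computes $f' \circ f^{-1}$.

2. We show that a lossless map $f$ from a graph $K$ is a quasi-isometry of trace trees. It is onto and does not increase distances. Choose $b$ so that no path has $b$ consecutive silent edges. Let traces $p,q$ have longest common prefix $r$. Then $f(p)$ and $f(q)$ share at most $\#f(r)+c+1$ initial events. This is clear if $r$ is $p$ or $q$. Otherwise it follows from injectivity and Lemma~\ref{lem:look}, applied to $p|_{\#r+1}$. Hence $d(f(p),f(q)) \ge d(p,q)/b-2c-4$.

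3. We use the stability of quasi-geodesics \cite[Chapter III.H, 1.7 and Section 3]{BH}. A quasi-isometry $\phi$ of locally finite trees induces a homeomorphism $h$ of their ends. Moreover, for some integer $R$, the image of each geodesic ray or line lies within distance $R$ of the geodesic with the corresponding end points.

We may assume that $\phi$ preserves the root. Given $u$ and $n$, choose $i$ with $\phi(u|_n)$ within distance $R$ of $h(u)|_i$. If $w \in [u|_n]$, the ray $h(w)$ passes within $2R$ of $h(u)|_i$, so it shares at least $i-2R$ initial events with $h(u)$. If $w \notin [u|_n]$, the line from $w$ to $u$ passes through $u|_n$. The line from $h(w)$ to $h(u)$ then passes within $2R$ of $h(u)|_i$, so these two share at most $i+2R$ initial events. Thus (\ref{eq:tight}) holds with $j=\max(0,i-2R)$ and $c=4R+1$.
\end{pf}

\section{Profiles of Event-B machines}

We assign each behaviour a type, which describes the alternatives that remain open along it forever. The profile of a machine then counts its behaviours of maximal type.

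\begin{definition}
Types and profiles are defined together by induction. Every type is either \emph{sparse} or \emph{dense}, and has a finite set of \emph{children}. The order $s<t$ is the transitive closure of ``$s$ is a child of $t$''.

A \emph{profile} is a finite, possibly empty, formal sum $\sum m_t\,t$ of pairwise incomparable types, its \emph{terms}. The coefficient $m_t$ is a positive integer if $t$ is sparse, and $\infty$ if $t$ is dense. A profile is \emph{pure} if it has exactly one term and that term is dense. The types are:
\begin{itemize}
\item $\tstop$, which is sparse and has no children;
\item $\tloop(\pi)$, where $\pi$ is a profile that is not pure and whose finite coefficients, if any, have greatest common divisor $1$. It is sparse, and its children are the terms of $\pi$;
\item $\tmix(A)$, where $A$ is the set of terms of a profile that is not pure. It is dense, and its children are the members of $A$.
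\end{itemize}
\end{definition}

\noindent The children of $t$ are the maximal elements of $\{s \mid s<t\}$, and no type has a dense type as its only child. The \emph{height} of $t$ is $0$ if it has no children, and otherwise one more than the greatest height of a child. Profiles are added by adding coefficients and then deleting the terms that are not maximal. This operation is associative and commutative, with the empty profile $0$ as unit.

An \emph{exit} of a strongly connected component $C$ of a graph is an edge leaving $C$. The component is a \emph{simple cycle} if each of its states has exactly one outgoing edge that stays in $C$.

\begin{definition}\label{def:prof}
Treat the components of a graph in reverse topological order. Let $\pi_C$ be the sum, over the exits of $C$, of the profiles of their targets. Each state $x$ of $C$ receives the profile $\prof(x)$ given by the first rule that applies:
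\begin{enumerate}
\item if $C$ is a sink, $1\cdot\tstop$;
\item if $C$ has no internal edge, or $\pi_C$ is pure, $\pi_C$;
\item if $C$ is a simple cycle, $1\cdot\tloop(\pi)$, where $\pi$ is $\pi_C$ with its finite coefficients divided by their greatest common divisor;
\item otherwise $\infty\cdot\tmix(A)$, where $A$ is the set of terms of $\pi_C$.
\end{enumerate}
The profile of a graph is that of its root, and $\prof(M)=\prof(G(M))$.
\end{definition}

\noindent For example, an acyclic machine with $m$ behaviours has profile $m\cdot\tstop$. Put $\tidle=\tloop(0)$ and $\tfree=\tmix(\emptyset)$. Then $\ev{RUN}_N$ has profile $\tidle$ if $N$ has one event, and $\infty\cdot\tfree$ if it has more. The waiting machine of the introduction is, for $k\ge1$,
\[ W_k \;=\; \ev{wait} \to W_k \;\;\Box\;\; \ev{abort} \to \ev{STOP} \;\;\Box\;\; \big(\Box_{0\le i<k}\; \ev{start}_i \to \ev{RUN}_{\{\ev{work}\}}\big). \]
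Its profile is $\tloop(\tstop+k\cdot\tidle)$. Without $\ev{abort}$ it would be $\tloop(\tidle)$, and with a second waiting event it would be $\infty\cdot\tmix\{\tstop,\tidle\}$.

A behaviour $u$ of a graph ends in a sink, or eventually stays in a component with an internal edge. In both cases the profile of this final component has a single term, the \emph{type} $\tau(u)$ of $u$.

Say that a set $U$ of behaviours \emph{has profile} $\pi$ if the types occurring in $U$ are exactly those equal to or below a term of $\pi$, and each term $t$ occurs exactly $m_t$ times. Here $\infty$ means infinitely often. A set has at most one profile. If two disjoint sets have profiles, their union has the sum of these profiles. Put $D(t)=\{s \mid s<t\}$ for sparse $t$, and $D(t)=\{s \mid s\le t\}$ for dense $t$.

\begin{lemma}\label{lem:census}
In a graph, if the trace $p$ ends in state $x$, then $[p]$ has profile $\prof(x)$. For every sufficiently small neighbourhood $U$ of a behaviour $u$, the set of types occurring in $U\setminus\{u\}$ is $D(\tau(u))$.
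\end{lemma}
\begin{pf}
We use induction on the component $C$ of $x$. Sinks are immediate, and states with no internal edge follow by additivity. Otherwise every exit of $C$ can be reached from $x$. So the behaviours leaving $C$ have exactly the types equal to or below a term of $\pi_C$. If $\pi_C=\infty\cdot t$ is pure, infinitely many of them have type $t$, as do those staying in $C$. Under rules 3 and 4, the leaving behaviours have exactly the types below the new type. The staying behaviours have the new type, and there is one of them under rule 3 and there are infinitely many under rule 4.

For the second claim let $t=\tau(u)$. All sufficiently small cylinders around $u$ have profile $1\cdot t$ or $\infty\cdot t$, so the claim holds for them. Every sufficiently small neighbourhood lies between two such cylinders.
\end{pf}

\section{Lossless refinement as equality of profiles}

\subsection{Preservation of profiles}

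We first show that profiles cannot be changed. The order on types is recovered from the topology, and the coefficients inside $\tloop$ are recovered from tightness.

\begin{lemma}\label{lem:inv}
A tight homeomorphism $h$ between the behaviour spaces of two graphs preserves types. Hence the graphs have the same profile.
\end{lemma}
\begin{pf}
The second claim follows from the first by Lemma~\ref{lem:census}. We show by induction on $d$ that if either of $\tau(u)$ and $\tau(h(u))$ has height $d$, then they are equal. Assume this for all heights below $d$.

\smallskip\noindent{\bf Sparse types.} Suppose that one of the two types, $t$, is sparse of height $d$. The other, $t'$, has height at least $d$. All types in $D(t)$ have height below $d$ and so are preserved. Comparing small neighbourhoods of $u$ and $h(u)$ gives $D(t')=D(t)$. Thus $t'\notin D(t')$, so $t'$ is sparse, and it has the same children as $t$. If either type is $\tstop$ then both are, since $h$ matches finite behaviours with finite ones.

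Otherwise $u$ and $h(u)$ end in simple cycles $C$ and $C'$ falling under rule 3, of lengths $\ell$ and $\ell'$. The profiles $\pi_C$ and $\pi_{C'}$ have the same terms, and we must show that their finite coefficients are proportional.

Write $U_n=[u|_n]$ and $V_j=[h(u)|_j]$. Fix $j_0$ such that $h(u)|_{j_0}$ ends in $C'$. Then fix $n_0$ such that $u|_{n_0}$ ends in $C$ and $h(U_{n_0})\subseteq V_{j_0}$. For $n\ge n_0$, tightness gives $j(n)$ with $V_{j(n)+c}\subseteq h(U_n)\subseteq V_{j(n)}$. Replacing $j(n)$ by $j_0$ if it is smaller, we have
\begin{equation}\label{eq:sandwich}
V_{j_0}\setminus V_{j(n)} \;\subseteq\; \big(V_{j_0}\setminus h(U_{n_0})\big) \uplus h(U_{n_0}\setminus U_n) \;\subseteq\; V_{j_0}\setminus V_{j(n)+c}.
\end{equation}

Let $s$ be a sparse child, with coefficients $m$ in $\pi_C$ and $m'$ in $\pi_{C'}$. By Lemma~\ref{lem:census}, exactly $m$ behaviours of type $s$ branch off $u$ during each turn around $C$. Likewise $m'$ branch off $h(u)$ during each turn around $C'$. Both outer sets in (\ref{eq:sandwich}) therefore contain $j(n)m'/\ell'+O(1)$ behaviours of type $s$. In particular, the fixed set $V_{j_0}\setminus h(U_{n_0})$ contains finitely many. Since $h$ preserves the type $s$, the middle set contains $nm/\ell+O(1)$. Hence
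\[ \frac{m}{m'} \;=\; \lim_{n\to\infty}\frac{j(n)\,\ell}{n\,\ell'}. \]
The right side does not depend on $s$, so $t=t'$.

\smallskip\noindent{\bf Dense types.} We now know that sparse types of height $d$ are preserved in both directions. The remaining argument uses only that $h$ is a homeomorphism, so by symmetry let $t=\tau(u)$ be dense of height $d$. Take a cylinder $U$ around $u$ with profile $\infty\cdot t$, and put
\[ Z=\{\tau(h(w)) \mid w\in U,\ \tau(w)=t\}. \]
No member of this finite set has height below $d$, or is sparse of height $d$. Every type occurring in the open set $h(U)$ is below $t$ or belongs to $Z$. For $z\in Z$, with witness $w$, Lemma~\ref{lem:census} gives two facts.
\begin{itemize}
\item Every $s<t$ satisfies $s<z$. Indeed, $s$ occurs arbitrarily close to $w$ and hence to $h(w)$, and $s\ne z$ by height.
\item Every $s<z$ occurs in $h(U)$, so $s<t$ or $s\in Z$.
\end{itemize}
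If $z$ is minimal in $Z$, it follows that $z$ has the same children as $t$. It then has height $d$, so it is dense and equals $t$. Thus $t$ is the least element of $Z$. If some $z$ were minimal in $Z\setminus\{t\}$, the types below $z$ would be exactly those $\le t$. The dense type $t$ would be its only child, which is impossible. So $Z=\{t\}$.
\end{pf}

\noindent In particular $W_1\not\approx W_2$. Finiteness of the common refinement is essential here. Consider a machine that counts its $\ev{wait}$ events in a variable $x$, adds $i$ to $x$ on $\ev{start}_i$, and then counts $x$ down with an event $\ev{pad}$. Its behaviours are
\[ \ev{wait}^\omega, \qquad \ev{wait}^n\,\ev{abort}, \qquad \ev{wait}^n\,\ev{start}_i\,\ev{pad}^{\,n+i}\,\ev{go}\,\ev{work}^\omega \qquad (n\ge0,\ i\in\{0,1\}). \]
It refines $W_2$ with $\ev{pad}$ and $\ev{go}$ new, the variant being $x+1$ during the countdown and $0$ elsewhere. It also refines $W_1$, with both start events new, $\ev{pad}$ refining $\ev{wait}$ and $\ev{go}$ refining $\ev{start}_0$. Here the variant is $1$ in the initial phase and $0$ afterwards. Both steps are lossless, the second because $(n,i)\mapsto 2n+i$ is a bijection.

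\subsection{Coverings and contractions}

For the converse we transform graphs by two moves. To reason about parts of a graph, we give each sink a \emph{colour}, which is $\tstop$ or a variable. All sinks of $G(M)$ have colour $\tstop$.

\begin{description}
\item[Covering] A graph $G$ \emph{covers} $G'$ if some homomorphism $G\to G'$ preserves the root and the colours, and is a bijection on the outgoing edges of each state. In Event-B terms, $G$ records more history than $G'$.
\item[Contraction] Let $N$ be a set of edges of $G$ containing no cycle and no edge into a sink. The graph $G/N$ has an edge from $x$ to $y$ for each \emph{block} from $x$ to $y$: a path of zero or more edges in $N$ followed by one edge outside $N$. Unreachable states are dropped. In Event-B terms, $G$ uses the new events $N$ to make the choices of $G/N$ in stages.
\end{description}

\noindent Let $\sim$ be the equivalence generated by these moves.

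\begin{lemma}\label{lem:moves}
If $G\sim G'$ then $G\approx G'$.
\end{lemma}
\begin{pf}
A covering is a lossless map. For a contraction, cover $G$ by the finite graph that also remembers the unfinished block. Map each edge completing a block to that block, and leave the others silent. Every behaviour of $G$ factors uniquely into blocks, so this is a lossless map to $G/N$. Now apply Lemma~\ref{lem:equiv}.
\end{pf}

\noindent Consider a finite system of equations $y=G_y$, one for each variable $y$ in a set $Y$. Its \emph{solution at $y$} is the disjoint union of the right sides, with every edge into a sink of colour $z\in Y$ redirected to the root of $G_z$. We root it at the root of $G_y$ and drop unreachable states.

\begin{lemma}\label{lem:subst}
If $G_y\sim G'_y$ for all $y\in Y$, then the solutions of the two systems at any $y$ are related by $\sim$.
\end{lemma}
\begin{pf}
It suffices to change one right side by one move. A covering preserves roots and colours, so it extends by the identity to a covering of solutions. In a contraction no edge of $N$ enters a sink, so none is redirected. Contracting $N$ therefore commutes with forming the solution.
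\end{pf}

\noindent We need some notation. Let $E=E_1+\dots+E_m$ be a formal sum of graphs, possibly empty. The graph $\Phi_k(E)$ has a new root with $k$ loops, and one edge to the root of a separate copy of each $E_i$. We put $\Omega=\Phi_1$ and $H=\Phi_2$. A nonempty sum used as a graph means $\Phi_0(E)$, and $kE$ is the sum of $k$ copies of $E$. A colour $y$ used as a graph means a single edge into a sink of that colour.

Subdividing an edge is undone by a contraction, so we ignore subdivisions. Contraction also flattens nested sums, and turns $\Phi_0(G)$ into a covering of $G$. By Lemma~\ref{lem:subst}, summands may be replaced by equivalent ones. We may therefore calculate with sums up to $\sim$, including inside $\Phi_k$.

Two further contractions will be used repeatedly. First, if $y$ does not occur in $E$, then
\begin{equation}\label{eq:diag}
\mbox{the solution of } y=\Omega(ky+E) \mbox{ contracts to } \Phi_{k+1}(E).
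\end{equation}
Second, a \emph{lasso} consists of a possibly empty path from the root into a simple cycle, together with side edges leading to separate graphs. Let $F$ be the sum of these graphs along the path, and $E$ their sum along the cycle. Contracting all but the last edge of the path and all but the last edge of the cycle shows that
\begin{equation}\label{eq:lasso}
\mbox{the lasso is equivalent to } F+\Omega(E).
\end{equation}

\begin{lemma}\label{lem:laws}
For all sums $E,F$ and all $k\ge1$:
\begin{enumerate}
\item $\Omega(kE)\sim\Omega(E)$;
\item $\Omega(E+F)\sim E+\Omega(E+F)$;
\item $H(E+F)\sim E+H(E+F)$ and $H(E)\sim H(E)+H(E)$;
\item $\Phi_k(H(E))\sim H(E)$.
\end{enumerate}
\end{lemma}
\begin{pf}
1. A cycle of length $k$ with $E$ at every state covers $\Omega(E)$. Apply (\ref{eq:lasso}) to it.

2. Take a cycle of length two, with $E$ at the root and $F$ at the other state. It is covered by the lasso obtained by unrolling its first edge. Apply (\ref{eq:lasso}) to both graphs.

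3. For every sum $E'$, the graph $\Omega(H(E')+E')$ covers $H(E')$. Both claims now follow from 2.

4. Take fresh variables $x,y$ and put $R=\Omega(y+E)$. Consider the system
\[ x=kx+R, \qquad y=R. \]
Its solution at $y$ is equivalent to $H(E)$ by (\ref{eq:diag}). In its solution at $x$, identifying the two copies of $R$ is a covering, and the result contracts to $\Phi_k(H(E))$. By 2 and Lemma~\ref{lem:subst}, we may replace the second equation by $y=ky+R$. In the new system the solution at $x$ covers the solution at $y$, by identifying the two right sides.
\end{pf}

\noindent The next lemma explains why $\tmix$ carries no coefficients. As soon as a component offers an internal choice, neither its shape nor the multiplicities of its exits matter.

\begin{lemma}\label{lem:branch}
Suppose that the non-sink states of a graph $G$ form one strongly connected component, which has an internal edge and is not a simple cycle. Suppose also that its sinks are coloured by variables, and let $X$ be the sum of these variables, each taken once. Then $G\sim H(X)$.
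\end{lemma}
\begin{pf}
We first reduce the component to one state. Choose a closed walk $q$ from the root that uses every internal edge. For each non-sink state $y$ choose a path $p_y$ to the root, and use $y$ also as a fresh variable. Let $L_y$ be the lasso that follows $p_y$ and then repeats $q$, with a separate state for each position in $p_y$ and in $q$. At each position, every edge of $G$ not taken becomes a side edge to a sink. This sink is coloured by the name of the edge's target if the edge is internal, and by the target's colour otherwise. The solution of the system $y=L_y$ at the root covers $G$.

Let $S$ be the sum of the side colours along $q$. If $e$ is a side edge where $p_y$ takes $e'$, then $e$ is also a side edge where $q$ takes $e'$. So every side colour along $p_y$ occurs in $S$. By (\ref{eq:lasso}) and Lemma~\ref{lem:laws}(2), $L_y\sim\Omega(S)$ for every $y$.

Some state has two internal outgoing edges, so $S$ contains $k\ge1$ occurrences of state names. The rest of $S$ is a sum $E$ with exactly the variables of $X$, possibly repeated. After replacing every $L_y$ by $\Omega(S)$, all right sides are equal. The solution then covers that of the single equation $y=\Omega(ky+E)$. By (\ref{eq:diag}), $G\sim\Phi_{k+1}(E)$.

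Next we change the multiplicities. Let $x$ be a variable of $E$, take fresh $y,z$, and put $R=\Omega((k-1)y+z+E)$. By Lemma~\ref{lem:laws}(2), the two systems
\[ \{\,y=R,\ \ z=R\,\} \qquad\mbox{and}\qquad \{\,y=R,\ \ z=x+R\,\} \]
have equivalent solutions at $y$. In each solution, identifying the two copies of $R$ is a covering. The first result contracts to $\Phi_{k+1}(E)$ and the second to $\Phi_{k+1}(E+x)$. This argument applies to any sum of variables in place of $E$. Hence the class of $\Phi_{k+1}(E)$ depends only on which variables occur in $E$, and $G\sim\Phi_{k+1}(kX)$.

Finally, $\Phi_{k+1}(kX)$ is equivalent to the solution of $y=\Omega(k(y+X))$. By Lemma~\ref{lem:laws}(1) this equation may be replaced by $y=\Omega(y+X)$, whose solution contracts to $H(X)$.
\end{pf}

\subsection{Normal forms}

Each type and profile has a standard representative:
\[ \langle\tstop\rangle=\tstop, \quad \langle\tloop(\pi)\rangle=\Omega(\langle\pi\rangle), \quad \langle\tmix(A)\rangle=H\Big(\sum_{t\in A}\langle t\rangle\Big), \quad \Big\langle\sum m_t\,t\Big\rangle=\sum m_t\langle t\rangle, \]
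where in the last sum a coefficient $\infty$ is read as $1$.

\begin{lemma}\label{lem:normal}
If all sinks of a graph $G$ have colour $\tstop$, then $G\sim\langle\prof(G)\rangle$.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:laws}(2,3), $\langle t\rangle+\langle s\rangle\sim\langle t\rangle$ when $s$ is a child of $t$. This extends to all $s<t$: if $\langle t\rangle$ absorbs $\langle r\rangle$ and $\langle r\rangle$ absorbs $\langle s\rangle$, then
\[ \langle t\rangle\sim\langle t\rangle+\langle r\rangle\sim\langle t\rangle+\langle r\rangle+\langle s\rangle\sim\langle t\rangle+\langle s\rangle. \]
Also $\langle t\rangle+\langle t\rangle\sim\langle t\rangle$ for dense $t$. Consequently $\langle\pi\rangle+\langle\rho\rangle\sim\langle\pi+\rho\rangle$ for nonempty profiles $\pi,\rho$.

Let $G_x$ be the part of $G$ reachable from $x$, rooted at $x$, or $\langle\tstop\rangle$ if $x$ is a sink. We prove $G_x\sim\langle\prof(x)\rangle$ by induction on the component $C$ of $x$. Sinks are immediate. Otherwise let $O$ be $C$, rooted at $x$, with each exit $e$ leading to a separate sink coloured by a variable $z_e$. Then $O\sim\Phi_k(\sum_e z_e)$, where
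\begin{itemize}
\item $k=0$ if $C$ has no internal edge;
\item $k=1$ if $C$ is a simple cycle, by (\ref{eq:lasso});
\item $k=2$ otherwise, by Lemma~\ref{lem:branch}.
\end{itemize}
Substituting for each $z_e$ the graph at the target of $e$ turns $O$ into a covering of $G_x$, up to subdivision. Lemma~\ref{lem:subst} and the induction hypothesis therefore give $G_x\sim\Phi_k(\langle\pi_C\rangle)$.

It remains to follow the rules of Definition~\ref{def:prof}. If $k=0$ we are done, and if $\pi_C$ is pure we use Lemma~\ref{lem:laws}(4). Under rule 3, $\pi_C$ is a sum of $g\ge1$ copies of the reduced profile $\pi$. So $\Omega(\langle\pi_C\rangle)\sim\Omega(g\langle\pi\rangle)\sim\Omega(\langle\pi\rangle)$ by Lemma~\ref{lem:laws}(1). Under rule 4, Lemma~\ref{lem:branch} removes repeated variables from the argument of $H$. Substitution then does the same for repeated graphs $\langle t\rangle$.
\end{pf}

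\noindent We can now combine the two directions.

\begin{theorem}\label{thm:main}
For finite machines $M$ and $M'$ the following are equivalent.
\begin{enumerate}
\item Some finite machine refines each of $M$ and $M'$ losslessly in one step, without splitting and without anticipated events.
\item $M$ and $M'$ are connected by a sequence of lossless developments and their reverses, each beginning and ending at a finite machine.
\item $\prof(M)=\prof(M')$.
\item $G(M)$ and $G(M')$ are connected by coverings, contractions and their reverses.
\end{enumerate}
If neither machine has a finite behaviour, these are also equivalent to each of the following.
\begin{enumerate}
\setcounter{enumi}{4}
\item There is a rational homeomorphism between their sets of infinite traces.
\item Their trace trees are quasi-isometric.
\end{enumerate}
For machines given by explicit transition graphs, the conditions are decidable in exponential time, and in polynomial time if the machines are deterministic.
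\end{theorem}
\begin{pf}
Clearly 1 implies 2. Given 2, Lemma~\ref{lem:equiv} yields $G(M)\approx G(M')$, so some graph has lossless maps to both. These are tight by Lemma~\ref{lem:look}, and Lemma~\ref{lem:inv} gives 3. Lemma~\ref{lem:normal} shows that 3 implies 4. Lemmas~\ref{lem:moves} and~\ref{lem:step} show that 4 implies 1. All four are thus equivalent to $M\approx M'$.

By Lemma~\ref{lem:other}(1,2), they are equivalent to 5 and imply 6. The trace tree of $G(M)$ is that of $M$ with one extra edge. So 6 implies 3, by Lemmas~\ref{lem:other}(3) and~\ref{lem:inv} applied to $G(M)$ and $G(M')$.

For the algorithm, evaluate Definition~\ref{def:prof} on both graphs. Keep one table of the types found, with pointers to their children and with the order $<$. Each component adds at most one type. A finite coefficient counts certain paths, each determined by its set of edges, in the acyclic multigraph of components. It is therefore at most $2^e$, where $e$ is the number of edges. The computation is thus polynomial in the sizes of $G(M)$ and $G(M')$. These are at most exponential in the sizes of the machines, and linear for deterministic machines.
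\end{pf}

\noindent The theorem contains the known case in which no behaviour is isolated. A minimal type other than $\tfree$ can have no child except $\tfree$, and cannot have $\tfree$ as its only child. It is therefore $\tstop$ or $\tidle$, and behaviours of these types are isolated. So all finite machines without isolated behaviours have profile $\infty\cdot\tfree$.

In general, one homeomorphism class can contain infinitely many classes of $\approx$, even without deadlock. Take $s=\tloop(\tidle)$ and $t=\tloop(\tidle+\infty\cdot\tfree)$. For $k\ge1$ the graphs $\Omega(\langle s\rangle+k\langle t\rangle)$ have the distinct profiles $\tloop(s+k\cdot t)$. Yet each behaviour space is the one-point compactification of countably many copies of $\beh(\langle s\rangle)$ and of $\beh(\langle t\rangle)$.

Finally, a common refinement can be much larger than the machines it refines. Let $A_n$ have a root with one loop and one exit, followed by $n$ successive pairs of parallel edges ending in a sink. It has $n+2$ states and profile $\tloop(\tstop)$, so $A_n\approx A_0$. Let a finite machine $K$ have lossless maps $f$ to $A_n$ and $f'$ to $A_0$. Its only infinite behaviour has the form $pq^\omega$, with $\#q$ at most the number of states of $K$. By Lemma~\ref{lem:look}, the number of behaviours outside $[pq^i]$ is both $2^n\,\#f(q)\,i+O(1)$ and $\#f'(q)\,i+O(1)$ as $i\to\infty$. Since $\#f(q)\ge1$, the machine $K$ has at least $2^n$ states.

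\section{Conclusion}

We have determined what lossless Event-B developments between finite machines preserve. In the semantics of \cite{STW11} it is exactly the profile. Any sequence of such developments and their reverses can moreover be replaced by two single steps to a common refinement.

The closest earlier results concern automata. Describing a point by the kinds of point that accumulate at it is Pierce's idea \cite{Pierce}, which Head \cite{Head} applied to regular languages. Our types add the coefficients inside $\tloop$, and the work lies in showing that exactly these survive finite-state translation. Rational homeomorphisms, and the case without isolated points, go back to Grigorchuk, Nekrashevych and Sushchanskii \cite{GNS}. They have since been developed for self-similar trees \cite{BBM} and for closed rational sets \cite{CAG}, for use in group embeddings. We know of no earlier classification that allows isolated points, or of the quasi-isometry classification in Theorem~\ref{thm:main}(6). For languages of finite words, rational bijections were classified by Maurer and Nivat \cite{MN}, and sequential bijections from a free monoid were studied in \cite{PCL}. Neither requires continuity in both directions.

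Some of our tools also have well-known antecedents. Representing a transducer by two erasing maps is due to Nivat \cite{Nivat}. Contraction resembles the reverse of the expansion move of Parry and Sullivan \cite{PS}. The first two laws of Lemma~\ref{lem:laws} are forms of the power and composition identities of iteration theories \cite{BE}.

Our results concern traces, and allow every event to be renamed. A lossless step may resolve a choice early and so change refusals; Boiten \cite{Boiten} discusses the tension between refining $\ev{skip}$ and failures. We also leave open the version of the problem in which both machines refine a given specification, and the correspondence between their behaviours has to respect its events.

\end{document}
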